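# A Short Proof of the Minimax Lower Bound for the Source Localization Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh and Grover bounded from below the minimax squared error in locating a point source on a circle, when uniformly spaced sensors observe a Lipschitz impulse response of restricted support in independent Gaussian noise. We give a short, self-contained proof of their theorem, using an average over arcs, the triangle inequality and one application of the Cauchy–Schwarz inequality. No hypothesis test or divergence is needed. The proof gains at least a factor of two, applies to every fixed placement of the sensors, and turns their approximation for large arrays into an inequality with an explicit range of validity. For their integrating sensors in white noise, the same argument gives a positive closed-form bound that does not depend on the number of sensors.**

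## I. Introduction

In source localization, an array of sensors records a blurred and noisy image of a point source, whose position must then be estimated. Electroencephalography is a motivating example, and it raises the question of how much can be gained by adding sensors.

Venkatesh and Grover [1] studied this question on a circle with $m$ uniformly spaced sensors. Their main result [1, Thm. 3] is a lower bound of order $1/m$ on the worst-case mean squared error of every estimator. Their proof follows Le Cam's method [2, Ch. 2] and quotes five results:

- the reduction from estimation to testing;
- the relation between testing error and total variation;
- Pinsker's inequality;
- the tensorization of the KL-divergence;
- the formula for the KL-divergence between Gaussians.

We know of no other published proof of this theorem. Later work by Barnes et al. [3] treats a different model, with a source inside a ball and a signal that decays as a power law.

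Some general lower bounds take a more direct route. Merhav [4, Thm. 1] bounds the risk by the overlap of two densities, which is the error of an optimal binary test. Other two-point bounds use the Hellinger distance [5], [6]. The closest work to ours is Duchi and Ruan's proof [7] of a constrained risk inequality extending that of Brown and Low [8]. We take from it the idea of integrating a triangle inequality and then changing measure by Cauchy–Schwarz.

This paper proves the theorem of [1] from first principles, using two choices. First, we run the estimator on data from the *midpoint* of two candidate locations. It must miss one of the candidates, so only one risk has to be bounded. Second, we put that midpoint where sensors are scarce. This removes both the edge term in the sensor count and the need for uniform spacing. We claim no new general inequality: the contribution is the short proof, and the stronger statement it gives for this model.

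Section II sets out the model, and Section III contains the results and their proofs. Section IV compares the argument with the alternatives and credits its remaining ingredients.

## II. The One-Dimensional Model

### A. Domain

The source lies at an unknown point $\theta\in\Theta=[0,S)$ of a circle of circumference $S$. Positions are read modulo $S$, and the distance along the circle is

$$\rho(a,b)=\min_{j\in\mathbb Z}|a-b-jS|.$$

### B. Sensor placement

There are $m$ sensors at fixed, known points $s_0,\dots,s_{m-1}$. In [1] these are $s_k=kS/m$. For point sensors, we allow them to be arbitrary.

### C. Signal

A source at $\theta$ produces the signal $g(s-\theta)$, where $g$ is a known $S$-periodic impulse response. As in [1], we assume that $g$ is $\kappa$-Lipschitz on the circle, with $\kappa>0$, and that $g(s)=0$ when $\rho(s,0)>w/2$, with $0<w<S/2$.

### D. Sensors and noise

Each sensor is read in $n$ trials. The readings carry additive zero-mean Gaussian noise, independent across sensors and trials. Fix $\sigma>0$.

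In the "point sensor" model, sensor $k$ has mean reading $g(s_k-\theta)$ and noise variance $\sigma^2$.

In the "integrator sensor" model, the circle is divided into $m$ arcs $I_k$ of length $h=S/m$. Sensor $k$ has mean reading $\int_{I_k}g(s-\theta)\,ds$ and noise variance $\sigma^2h$, the variance of white noise integrated over $I_k$ [1, App. A].

## III. Lower Bounds on the Minimax Risk

### A. Preliminaries

Divide each reading by its standard deviation and stack the results in a vector $y\in\mathbb R^{nm}$. Let $\mu(\theta)$ be its mean. Then $y$ has density $\phi(y-\mu(\theta))$, where $\phi(z)=(2\pi)^{-nm/2}e^{-\|z\|^2/2}$. The risk of an estimator $\hat\theta$ and the minimax risk are

$$R(\hat\theta,\theta)=\int\rho\big(\hat\theta(y),\theta\big)^2\phi\big(y-\mu(\theta)\big)\,dy,\qquad \mathfrak M_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\hat\theta,\theta),\tag{1}$$

with the infimum taken over all measurable $\hat\theta$. Since $\rho(a,b)\le|a-b|$, every lower bound on $\mathfrak M_n$ also holds for the loss $|\hat\theta-\theta|^2$ written in [1].

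### B. Lower bounds by moving the source

The main result is the following.

*Theorem 1:* In the point sensor model of Section II, for any placement of the sensors and any $0<\delta<S/4$,

$$\mathfrak M_n\ge\delta^2e^{-t},\qquad\text{where}\quad t=\frac{n\kappa^2\delta^2}{\sigma^2}\cdot\frac{(w+2\delta)m}{S}.\tag{2}$$

In particular,

$$\mathfrak M_n\ge\sup_{0<\delta<S/4}\delta^2\left[1-\sqrt{\frac{2n\kappa^2\delta^2}{\sigma^2}\left(\frac{(w+2\delta)m}{S}+1\right)}\,\right],\tag{3}$$

and

$$\mathfrak M_n\ge\frac18\,\frac{\sigma^2S}{nm\kappa^2w}\qquad\text{whenever}\quad m\ge\frac{4\sigma^2S}{n\kappa^2w^3}.\tag{4}$$

This contains both parts of [1, Thm. 3]. That theorem states, for uniform spacing, (3) with $\delta^2/2$ in front of the bracket, and an approximate form of (4) with constant $1/32$.

*Proof:* Fix an estimator $\hat\theta$.

*1) Choose an arc with few sensors.* A closed arc of length $w+2\delta<S$ with a uniformly random center contains $(w+2\delta)m/S$ sensors on average. Choose a center $c$ for which it contains at most this many. Moving the source from $c$ to $c\pm\delta$ changes the signal by at most $\kappa\delta$ inside the arc, and not at all outside it. Hence

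$$\|\mu(c\pm\delta)-\mu(c)\|^2\le t.\tag{5}$$

*2) Choose a location that the estimator misses.* By the triangle inequality, the distances from $\hat\theta(\mu(c)+z)$ to $c-\delta$ and to $c+\delta$ add up to at least $2\delta$. Average over $z$ with density $\phi$. For at least one $\theta\in\{c-\delta,c+\delta\}$, the function $f(z)=\rho\big(\hat\theta(\mu(c)+z),\theta\big)$ then satisfies

$$\int f(z)\phi(z)\,dz\ge\delta.\tag{6}$$

*3) Move the source there.* Put $v=\mu(\theta)-\mu(c)$. Expanding the squares in the exponents gives $\phi(z-v)\phi(z+v)=e^{-\|v\|^2}\phi(z)^2$. By (6) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\delta^2e^{-\|v\|^2}&\le\left(\int f(z)\sqrt{\phi(z-v)}\,\sqrt{\phi(z+v)}\,dz\right)^2\\&\le\int f(z)^2\phi(z-v)\,dz\cdot\int\phi(z+v)\,dz=R(\hat\theta,\theta),\end{aligned}\tag{7}$$

where the equality is (1) with $y=\mu(c)+z$. Together with (5), this proves (2).

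To obtain (3), let $u$ be the square root appearing there, so that $t\le u^2$. If $u\le1$, then $e^{-t}\ge1-t\ge1-u$. If $u>1$, then $e^{-t}>0>1-u$.

To obtain (4), take $\delta^2=\sigma^2S/(nm\kappa^2w)$. The condition on $m$ says that $\delta\le w/2$, so $\delta<S/4$ and $t=1+2\delta/w\le2$. Finally, $e^{-2}>1/8$. ■

With this last choice of $\delta$, we have $t\to1$ as $m\to\infty$ with the other parameters fixed. The constant $1/8$ may therefore be replaced by $1/e-o(1)$. Randomized estimators are covered by also integrating over their independent random seed in (6) and (7).

### C. The integrator sensor model

For integrator sensors, Venkatesh and Grover computed a bound numerically for a triangular impulse response, and observed that it levels off as $m$ grows [1, Sec. III-C]. The sensors entered our proof only through (5), so a positive floor follows for every admissible $g$.

*Theorem 2:* In the integrator sensor model of Section II, for every $m\ge1$ and every $0<\delta<S/4$,

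$$\mathfrak M_n\ge\delta^2\exp\left(-\frac{n\kappa^2\delta^2(w+\delta)}{\sigma^2}\right).\tag{8}$$

*Proof:* Take any $c$ and either $\theta\in\{c-\delta,c+\delta\}$. The difference $D(s)=g(s-\theta)-g(s-c)$ satisfies $|D|\le\kappa\delta$ and vanishes outside an arc of length $w+\delta$. Applying Cauchy–Schwarz on each $I_k$,

$$\|\mu(\theta)-\mu(c)\|^2=\frac{n}{\sigma^2h}\sum_k\left(\int_{I_k}D\right)^2\le\frac{n}{\sigma^2}\int_0^SD^2\le\frac{n\kappa^2\delta^2(w+\delta)}{\sigma^2}.$$

Steps 2 and 3 of the previous proof now apply with this estimate in place of (5). ■

## IV. Discussion

Simplicity is partly a matter of judgment, so we record what each alternative requires. All of them need some estimate of how the signal changes with $\theta$. The difference lies in what takes the place of (6) and (7), which use only the formula for $\phi$ and the fact that it integrates to one.

- **Le Cam's method.** The proof in [1] rests on the five quoted results listed in Section I. None is used here.
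- **Direct two-point bounds.** These first bound the average of two risks by an overlap or a divergence, and then estimate that quantity. In [4], the second task involves the likelihood ratio test and a Gaussian tail probability. The Hellinger route [5], [6] involves the affinity of two Gaussians, and leads to exponential bounds of the same type as (2). In (7), the two tasks are one step.
- **Constrained risk inequalities.** The proof in [7] averages under one of the two candidates and uses Cauchy–Schwarz twice. To apply it, one must also evaluate a $\chi^2$-affinity and solve a relation between two risks. Averaging at the midpoint leaves one risk, one use of Cauchy–Schwarz, and nothing to solve.
- **The van Trees inequality.** This requires a prior, Fisher information and integration by parts. Its classical form on $[0,S]$ also falls short of the full theorem. The prior information is at least $4\pi^2/S^2$ (see [9, Sec. 1.1]), so that bound never exceeds $S^2/(4\pi^2)$, while the bound of [1] tends to the larger value $S^2/32$ as $\sigma\to\infty$. Young's augmented form [9] is stronger, but adds an auxiliary function to the same machinery.

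The individual ingredients of our proof are known. Bounding the change in the signal by a Lipschitz estimate and a sensor count is taken from [1]; we add the average over arcs. Comparing candidates with an auxiliary central distribution is standard in $f$-divergence bounds [10]. The identity in Step 3 is the one used to compute the Hellinger affinity of two Gaussians. The inequality derived from it is the Gaussian case, with exponent two, of Wang's dimension-free Harnack inequality [11].

The bounds of [1] were limited to uniform arrays, and an intuitive argument was offered there that other arrays should do no better. Theorem 1 shows that no fixed placement of point sensors escapes the lower bound. It does not show that uniform placement is optimal, and we do not claim that the constants are sharp. Likewise, Theorem 2 establishes the floor for integrator sensors, but not the number of sensors needed to approach it.
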